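# Optimal Scheduling with Packet Length Constraint: Exact Two-Sensor Solution, the Price of Consistency, and Threshold Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ sensors that report the states of independent unstable linear processes over $m$ channels. An estimate of sensor $i$ takes $d_i$ consecutive slots, and the cost is the average trace of the remote error covariance. Wu, Ren, Dey and Shi (2016) state that on a reliable, always occupied channel the optimal policy is of threshold type and is consistent, meaning that it never interrupts an estimate. We solve their two-sensor problem explicitly over all policies. The solution shows that consistency is false in general, and we measure the loss it causes on reliable channels. For two sensors on one channel, we find the exact worst-case cost ratio for every pair of lengths; its supremum is $4/3$. For any number of sensors on one channel, the ratio is below $3/2$, and it equals one for all processes exactly when some $d_i=1$. With two or more channels, it can be arbitrarily large. When the reliable channels may idle, we prove consistency and the threshold structure for all $n$ and $m$. Finally, we treat two sensors on a lossy channel with bounded random transmission times. If a finite cost is achievable, a monotone switching curve is optimal among policies that transmit back to back.

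**Keywords:** Sensor scheduling, packet length, Markov decision process, idling, threshold policy.

## 1. INTRODUCTION

A remote estimator that tracks several processes over a wireless network can listen to only a few sensors at once. When the estimates differ in size, the scheduler must weigh the urgency of a sensor against the time for which it will hold a channel.

For two sensors with one-slot estimates, Shi and Zhang (2012) found an optimal schedule. Tripathi and Modiano (2019) treated general functions of the age. Wu et al. (2016) introduced the model with lengths $d_i$ that is studied here. For two sensors on one channel, they stated the existence of a stationary optimal policy, its consistency (their Theorem 3.4) and its threshold form (their Theorem 3.6). Wu et al. (2018) stated consistency and a switching structure for any number of sensors, and Wu et al. (2020) stated a monotone structure for one-slot estimates on lossy channels. Chen et al. (2022, footnote 4) pointed out gaps in the earlier threshold proofs. They gave a two-sensor threshold theorem for one-slot transmissions over fading channels with discounted cost.

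The closest explicit solutions assume that complete transmissions follow one another without pause. Under this assumption, Gamgam et al. (2023) found the best cyclic schedule for two sources with linear age cost. Zhang et al. (2025) solved the two-source problem with unequal lengths and a general cost of truncated ages. Pauses are known to help a single source when delays are random (Sun et al., 2017). They are also considered in the broadcasting of messages of unequal lengths (Kenyon and Schabanel, 2003).

We optimize over all policies in the model of Wu et al. (2016), including those that interrupt an estimate. There are three contributions.

1) We solve the problem explicitly for two sensors on one reliable channel (Theorem 3.3). The optimal schedule may send packets only to abandon them, so the consistency theorem of Wu et al. (2016) does not hold.

2) We replace that theorem by a quantitative one for reliable channels (Theorem 3.4). It gives the exact worst-case loss for two sensors and every pair of lengths. For one channel, it gives a bound for all $n$ and identifies the lengths for which consistency is always harmless. For $m\ge2$, it shows that the loss is unbounded.

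3) We extend the threshold theorem in two directions. It holds for all $n$ and $m$ on reliable channels that may idle (Theorem 3.6). It also holds for two sensors that transmit back to back with arbitrary loss rates and bounded random durations, whenever a finite cost is achievable (Theorem 3.7).

Section 2 describes the model, and Section 3 presents the results. Section 4 gives an example that can be checked by hand, and Section 5 concludes. The longer proofs are in the Appendix.

*Notation:* $\mathbb N=\{0,1,2,\dots\}$. The trace, transpose and spectral radius of $X$ are $\operatorname{Tr}X$, $X^T$ and $\rho(X)$. The vector $\tau_{-i}$ is $\tau$ without its $i$-th entry.

## 2. SYSTEM SETUP AND PROBLEM FORMULATION

Let $n>m\ge1$. For $i=1,\dots,n$, consider
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. We assume that $(A_i,\sqrt{Q_i})$ is stabilizable, $(A_i,C_i)$ is detectable, and $\rho(A_i)\ge1$.

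Each sensor runs a steady-state Kalman filter with posterior error covariance $\overline P_i$. If the newest estimate received from sensor $i$ has age $t$, the trace of the remote error covariance is
$$f_i(t)=\operatorname{Tr}h_i^t(\overline P_i),\qquad h_i(X)=A_iXA_i^T+Q_i .$$

**Lemma 2.1.** Each $f_i$ is strictly increasing and unbounded. There is a constant $\Lambda\ge1$ with $f_i(t+1)\le\Lambda f_i(t)$ for all $i$ and all $t\ge1$.

**Proof:** Drop the index $i$. Let $v$ be a unit left eigenvector of $A$ whose eigenvalue has modulus at least one. Stabilizability gives $v^*Qv>0$, and $f(t)\ge t\,v^*Qv$. So $f$ is unbounded.

With $E=h(\overline P)-\overline P\succeq0$, we have $f(t+1)-f(t)=\|A^tE^{1/2}\|_F^2$. If this vanished once, it would vanish from then on, and $f$ would be bounded.

Finally, $f(t+1)\le\|A\|^2f(t)+\operatorname{Tr}Q$, and $f(t)\ge\operatorname{Tr}Q$ for $t\ge1$. ∎

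An estimate of sensor $i$ consists of $d_i$ packets, which must be sent in consecutive slots. Let $\tau_i\ge d_i$ be the age at the estimator and $\nu_i\in\{1,\dots,d_i\}$ the number of packets still to be sent. Let $\gamma_i\in\{0,1\}$ indicate whether sensor $i$ is scheduled. Except in Theorem 3.7, the channels are reliable, and
$$(\tau_i,\nu_i)\mapsto\begin{cases}(\tau_i+1,\ d_i),&\gamma_i=0,\\ (\tau_i+1,\ \nu_i-1),&\gamma_i=1,\ \nu_i>1,\\ (d_i,\ d_i),&\gamma_i=1,\ \nu_i=1.\end{cases}\tag{1}$$
Write $s=(\tau,\nu)$ and $c(s)=\sum_if_i(\tau_i)$. A policy $\theta$ may be randomized and history dependent. Its cost is
$$J(s_0,\theta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}c(s_k).$$

**Problem 2.2.** Minimize $J(s_0,\theta)$ subject to $\sum_i\gamma_i=m$ in every slot.

A policy is *consistent* if a sensor that is scheduled with $\nu_i>1$ is always scheduled in the next slot too. We compare three infima, each taken over initial states and policies:

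- $J^*$ is the value of Problem 2.2.
- $J^{c}$ is its value over consistent policies.
- $J^{0}$ is the value when idling is allowed, that is, under $\sum_i\gamma_i\le m$.

Clearly $J^0\le J^*\le J^c$.

## 3. MAIN RESULTS

We first show that the three values are attained by periodic schedules. We then solve the two-sensor problem and turn to consistency and thresholds.

### 3.1 MDP Formulation

Each of the three problems is a deterministic Markov decision process (MDP), so it can be viewed as a directed graph on the states. From the second slot on, a consistent policy moves in the subgraph where $\nu_i<d_i$ forces $\gamma_i=1$. A *cycle* is a closed walk, or equivalently a periodic schedule.

A *block* of sensor $i$ is a stretch of $d_i$ slots that delivers an estimate. Packets outside blocks do not affect the ages, and we count their slots as *idle*. A *gap* of sensor $i$ is the interval between the starts of two successive blocks of that sensor. By (1), a gap of length $g$ costs
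$$G_i(g)=\sum_{t=d_i}^{d_i+g-1}f_i(t).\tag{2}$$
The total cost of one period of a cycle is the sum of (2) over all gaps of all sensors.

We extend $G_i$ to real arguments by linear interpolation. It is convex and increasing, with $G_i(0)=0$ and $G_i(g)/g\to\infty$. Also, $G_i(a)+G_i(b)<G_i(a+b)$ for positive integers $a,b$.

### 3.2 Structural Policy

**Lemma 3.1.** In each of the three graphs, some cycle has the least mean cost $\mu$, and $\mu$ is the value of the problem. Moreover, $\sum_{k<T}(c(s_k)-\mu)$ is bounded below, uniformly over all walks and all $T$.

**Proof:** Handing each freed channel to the sensor that has waited longest is consistent and keeps the ages bounded. Hence cycles exist. Let $\mu$ be the infimum of their mean costs.

Only finitely many states have cost below any given level. In a simple cycle of mean at most $\mu+1$, at least half of the states cost at most $2(\mu+1)$. This bounds the length of the cycle, and then the cost of each of its states. There are thus finitely many such cycles, and $\mu$ is attained.

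Erasing cycles from a walk does not increase $\sum(c(s_k)-\mu)$. What remains visits each state at most once, so the sum is at least $-\mu\,|\{s:c(s)<\mu\}|$. Hence no policy has cost below $\mu$. ∎

**Theorem 3.2.** There is a finite function $V$, bounded below, with
$$J^0+V(s)=c(s)+\min_{\sum_i\gamma_i\le m}V(s^\gamma),\tag{3}$$
where $s^\gamma$ is the successor of $s$ under (1). Every stationary policy that attains the minimum has cost $J^0$ from every state. If $m=1$, then $J^*=J^0$, and $J^*$ and $J^c$ are attainable from every state.

**Proof:** Let $V_T(s)$ be the minimum of $\sum_{k<T}(c(s_k)-J^0)$ over walks from $s$, with idling allowed. Put $V=\liminf_TV_T$. By Lemma 3.1, $V$ is bounded below.

From any state, idle for one slot and then send the blocks of an optimal cycle, omitting those already under way. This reaches an optimal cycle, so $V<\infty$. Taking the lower limit in $V_{T+1}(s)=c(s)-J^0+\min_\gamma V_T(s^\gamma)$ gives (3). Summing (3) along a minimizing walk shows that its average cost is at most $J^0$.

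Now let $m=1$. In an optimal cycle for $J^0$, fill each idle stretch with packets of a sensor other than the one that sends the next block. Every block is still delivered and no age increases, so $J^*=J^0$. From any state, one can complete an estimate and then start a given periodic schedule at the beginning of a block. This proves the last claim. ∎

For $n=2$ and $m=1$, put $D=d_1+d_2$ and
$$\mu_1=\frac{G_1(d_1)+G_2(D+d_1)-G_2(D)}{d_1},\qquad \mu_2=\frac{G_2(d_2)+G_1(D+d_2)-G_1(D)}{d_2}.$$
Label the sensors so that $\mu_1\le\mu_2$. On $\mathcal X=\{0\}\cup\{d_1,d_1+1,\dots\}$, define $H(0)=0$ and
$$H(x)=q\,G_1(x/q)\ \text{ with } q=\lfloor x/d_1\rfloor,\qquad \Psi(x)=\frac{G_1(D)+H(x)+G_2(D+x)}{D+x}.$$

**Theorem 3.3.** *Explicit solution.* Let $n=2$ and $m=1$. Let $q^*$ be the least $q\in\mathbb N$ with $\Psi((q+1)d_1)\ge\Psi(qd_1)$. Then
$$J^c=\Psi(q^*d_1),\qquad J^*=\min\{\Psi(x):x\in\mathcal X,\ |x-q^*d_1|<d_1\}.$$
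Let $x=qd_1+r$, with $0\le r<d_1$, attain this minimum. An optimal schedule repeats the following two steps.

1. Send $q+1$ blocks of sensor 1, with $r$ idle slots spread as evenly as possible over the $q$ places between them.
2. Send one block of sensor 2. This block starts when $\tau_2=D+x$.

In Problem 2.2, each idle slot carries a packet of sensor 2 that is then abandoned.

**Proof:** See Appendix A.1. ∎

The consistent optimum $J^c$ corresponds to the problem solved by Gamgam et al. (2023) and Zhang et al. (2025). What is new here is the unrestricted optimum $J^*$.

For given $m$ and $d=(d_1,\dots,d_n)$, let $\kappa_m(d)$ be the supremum of $J^c/J^*$ over all processes allowed in Section 2.

**Theorem 3.4.** *Price of consistency.*

1. For two sensors on one channel,
$$\kappa_1(d_1,d_2)=1+\max_{\{i,j\}=\{1,2\}}\ \max_{q\ge1}\ \frac{\min\{d_i-1,\ q(d_j-1)\}}{(q+1)d_i+d_j}.$$
This is less than $4/3$, and it tends to $4/3$ as $d_1=d_2\to\infty$.

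2. For $n\ge2$ sensors on one channel, ordered so that $d_1\le\dots\le d_n$,
$$1+\frac{d_1-1}{2d_1+d_2}\ \le\ \kappa_1(d)\ \le\ 1+\frac{d_1-1}{2d_1-1}\ <\ \frac32 .$$
In particular, a consistent policy is optimal for all processes if and only if $\min_id_i=1$.

3. For every $m\ge2$, with $n=m+1$ and $d=(2,5,6,1,\dots,1)$, we have $\kappa_m(d)=\infty$.

The lower bounds need only scalar processes.

**Proof:** See Appendix A.2. ∎

**Remark 3.5.** A block of sensor 2 forces a long, expensive gap on sensor 1. The scheduler therefore postpones that block for as long as sensor 2 can tolerate. This time need not be a multiple of $d_1$, and the remainder is best spent idle. Since Problem 2.2 forbids silence, idling takes the form of an interrupted estimate.

The structure announced by Wu et al. (2016) is restored, for all $n$ and $m$, once silence is permitted. Let $\pi(s)$ be any set of sensors that attains the minimum in (3) and is minimal under inclusion among such sets.

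**Theorem 3.6.** *Threshold policy on reliable channels.* Under the constraint $\sum_i\gamma_i\le m$, the optimal policy $\pi$ has the following properties.

1. It is consistent.
2. There are finite thresholds $\phi_i$ such that $i\in\pi(\tau,\nu)$ if and only if $\tau_i\ge\phi_i(\tau_{-i},\nu)$.

For $m=1$, its cost equals $J^*$.

**Proof:** See Appendix A.3. ∎

We now allow losses, with $n=2$ and $m=1$. An *attempt* of sensor $i$ started at time $k$ carries the estimate of time $k$ and holds the channel for $L$ slots. Its outcome is $\xi\in\{0,1\}$. If $\xi=1$, then $\tau_i=L$ at time $k+L$. In all other cases, the ages increase by one per slot.

The pairs $(L,\xi)$ are independent across attempts, with $1\le L\le\bar L$ for a constant $\bar L$. Their joint law depends on the sensor and is otherwise arbitrary. The scheduler observes $(L,\xi)$ when an attempt ends and starts the next attempt at once. The initial ages are positive.

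This model covers $d_i$-packet estimates under independent packet losses. An estimate may be dropped at its first loss, or retransmitted up to a fixed limit, or protected by an erasure code.

**Theorem 3.7.** *Threshold policy on a lossy channel.* Suppose that some policy in this model has finite average cost. Then there is a nondecreasing function $\phi:\{1,2,\dots\}\to\{1,2,\dots,\infty\}$ such that the rule

$$\text{start sensor 1 if }\tau_1\ge\phi(\tau_2),\text{ and sensor 2 otherwise,}$$

minimizes the average cost over all policies of this model, from every initial pair of ages.

**Proof:** See Appendix A.4. ∎

**Remark 3.8.** With $L=d_i$ and $\xi=1$, this gives the threshold form asserted by Wu et al. (2016), within the class of consistent policies. With losses, the value of scheduling a sensor still depends on that sensor's age after the attempt. Monotonicity of the value function is then not enough, and the proof compares whole schedules.

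## 4. NUMERICAL EXAMPLES

Take the lengths $(d_1,d_2)=(3,4)$ used by Wu et al. (2016), and the scalar processes
$$A_i=2,\quad C_i=1,\quad Q_i=3\beta_i,\quad R_i=\tfrac{15}4\beta_i,\qquad \beta_1=\tfrac1{256},\quad \beta_2=2\cdot10^{-5}\beta_1 .$$
Then $\overline P_i=3\beta_i$ and $f_i(t)=\beta_i(4^{t+1}-1)$. With $\Gamma(g)=(4^g-1)/3$, we get
$$G_1(g)=\Gamma(g)-\beta_1g,\qquad G_2(g)=8\cdot10^{-5}\,\Gamma(g)-\beta_2g .$$
Here $\mu_1<\mu_2$, and $\Psi$ takes the following values.

| $x$ | 0 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\Psi(x)$ | 780.2 | 551.0 | 514.3 | 520.8 | 561.0 |

So $q^*=1$, $J^c\approx551.0$ and $J^*\approx514.3$. An optimal schedule has period 11:
$$1,1,1,\ \mathbf 2,\ 1,1,1,\ 2,2,2,2 .$$
The packet in the fourth slot is abandoned. Every consistent policy costs at least $7\%$ more. For these lengths, Theorem 3.4 gives the worst case $\kappa_1(3,4)=6/5$.

## 5. CONCLUSION

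We have solved the two-sensor problem on a reliable channel explicitly, and have shown that its optimal policy need not be consistent. The worst-case price of consistency is $4/3$ for two sensors, at most $3/2$ on one channel, and unbounded on several. Threshold policies are optimal on reliable channels that may idle. They are also optimal for two sensors that use a lossy channel back to back, provided a finite cost is achievable.

Two questions remain open. For $n\ge3$ sensors on one channel, we have only placed the supremum of the price between $4/3$ and $3/2$. Theorem 3.7 covers neither more than two sensors nor idling.

## REFERENCES

Chen, J., Liu, W., Quevedo, D.E., Khosravirad, S.R., Li, Y., and Vucetic, B. (2022). Structure-enhanced DRL for optimal transmission scheduling. arXiv:2212.12704.

Gamgam, E.O., Akar, N., and Ulukus, S. (2023). Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling. arXiv:2311.18791.

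Hsu, Y.-P., Modiano, E., and Duan, L. (2020). Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals. *IEEE Transactions on Mobile Computing*, 19(12).

Kenyon, C. and Schabanel, N. (2003). The data broadcast problem with non-uniform transmission times. *Algorithmica*, 35(2).

Mandelbaum, A. and Vanderbei, R.J. (1981). Optimal stopping and supermartingales over partially ordered sets. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57.

Sennott, L.I. (1989). Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. *Operations Research*, 37(4).

Shi, L. and Zhang, H. (2012). Scheduling two Gauss-Markov systems: an optimal solution for remote state estimation under bandwidth constraint. *IEEE Transactions on Signal Processing*, 60(4).

Sun, Y., Uysal-Biyikoglu, E., Yates, R.D., Koksal, C.E., and Shroff, N.B. (2017). Update or wait: how to keep your data fresh. *IEEE Transactions on Information Theory*, 63(11).

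Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26(2).

Tripathi, V. and Modiano, E. (2019). A Whittle index approach to minimizing functions of age of information. arXiv:1908.10438.

Wu, S., Ding, K., Cheng, P., and Shi, L. (2020). Optimal scheduling of multiple sensors over lossy and bandwidth limited channels. *IEEE Transactions on Control of Network Systems*, 7(3). arXiv:1804.05618.

Wu, S., Ren, X., Dey, S., and Shi, L. (2016). Optimal scheduling of multiple sensors with packet length constraint. arXiv:1611.08055.

Wu, S., Ren, X., Dey, S., and Shi, L. (2018). Optimal scheduling of multiple sensors over shared channels with packet transmission constraint. *Automatica*, 96, 22–31.

Zhang, K., Sun, Y., and Ji, B. (2025). Multimodal remote inference. arXiv:2508.07555.

## Appendix A. PROOFS

For $m=1$, Lemma 3.1 and Theorem 3.2 let us work with cycles made of blocks and idle slots. The following lemma limits the idle slots.

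**Lemma A.1.** Let $m=1$. In an optimal cycle:

1. every idle stretch has length at most $\min_id_i-1$;
2. the idle stretches just before and just after a block of sensor $i$ have total length at most $d_i-1$.

**Proof:** An idle stretch of length at least $d_i$ can hold a new block of sensor $i$. The new block splits a gap in two, which lowers the cost strictly. This proves the first claim.

For the second claim, double the period, so that every sensor has at least two blocks. Suppose that a block of sensor $i$ has $u$ idle slots before it and $v$ after it, with $u+v\ge d_i$. Choose an integer $e\in[0,d_i]$ with $e\le u$ and $d_i-e\le v$. Replace the block by two adjacent blocks of sensor $i$, the first starting $e$ slots earlier.

The two gaps $a,b$ that met at the old block become $a-e$, $d_i$ and $b-(d_i-e)$, all at least $d_i$. This removes $d_i$ terms from the sums (2), each at least $f_i(2d_i)$. It adds $G_i(d_i)<d_if_i(2d_i)$. The other sensors are unaffected, so the cost falls, a contradiction. ∎

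### A.1 Proof of Theorem 3.3

By convexity,
$$G_1(D+d_2)-G_1(D)\ge G_1(D)-G_1(d_1),$$
and the same holds with the indices exchanged. Hence $d_1\mu_1+d_2\mu_2\ge G_1(D)+G_2(D)=D\Psi(0)$. Since $\mu_1\le\mu_2$,
$$\mu_2\ge\Psi(0).\tag{A.1}$$

Split an arbitrary cycle into rounds. Round $l$ consists of the following parts, in order:

- a maximal run of blocks of sensor 1, whose first and last starts are $x_l$ slots apart;
- $u_l$ idle slots;
- a maximal run of blocks of sensor 2, whose first and last starts are $y_l$ slots apart;
- $v_l$ idle slots.

The runs may contain idle slots between their blocks. We have $x_l\in\mathcal X$, and $y_l=0$ or $y_l\ge d_2$. The round has length $D+x_l+y_l+u_l+v_l$.

The gaps inside the first run have total length $x_l$, and there are at most $\lfloor x_l/d_1\rfloor$ of them. By Jensen's inequality and the monotonicity of $G_1(g)/g$, they cost at least $H(x_l)$. The gaps inside the second run cost at least $y_lG_2(d_2)/d_2$.

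The remaining gaps have length $D+y_l+u_l+v_l$ for sensor 1 and $D+x_l+u_l+v_{l-1}$ for sensor 2. Convexity gives
$$G_1(D+y_l+u_l+v_l)\ge G_1(D)+y_l\frac{G_1(D+d_2)-G_1(D)}{d_2}+(u_l+v_l)\frac{G_1(D)}D,$$
$$G_2(D+x_l+u_l+v_{l-1})\ge G_2(D+x_l)+(u_l+v_{l-1})\frac{G_2(D)}D .$$
Sum over the rounds and apply (A.1). The total cost is at least
$$\sum_l\Big[(D+x_l)\Psi(x_l)+(y_l+u_l+v_l)\Psi(0)\Big].$$
So the mean cost is at least $\min\{\Psi(0),\min_l\Psi(x_l)\}$.

Conversely, for each $x\in\mathcal X$, the schedule described in the theorem costs exactly $\Psi(x)$. Hence $J^*=\min_{\mathcal X}\Psi$. In a consistent cycle, every $x_l$ is a multiple of $d_1$. Hence $J^c=\min_q\Psi(qd_1)$.

It remains to locate the minima. The index $q^*$ exists because $\Psi(x)\to\infty$. Consider the convex function
$$\psi(x)=G_1(D)+x\frac{G_1(d_1)}{d_1}+G_2(D+x)-(D+x)\Psi(q^*d_1),\qquad x\ge0 .$$
On $\mathcal X$ we have $\psi(x)\le(D+x)\big(\Psi(x)-\Psi(q^*d_1)\big)$, with equality at multiples of $d_1$. So $\psi$ vanishes at $q^*d_1$ and is nonnegative at the neighbouring multiples of $d_1$.

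By convexity, $\psi(x)\ge0$ whenever $|x-q^*d_1|\ge d_1$. For such $x\in\mathcal X$, we get $\Psi(x)\ge\Psi(q^*d_1)$. This proves both formulas. By Lemma A.1, each idle stretch is shorter than $d_2$, so the filling packets are indeed abandoned. ∎

### A.2 Proof of Theorem 3.4

*Upper bounds.* Let $m=1$. Take an optimal cycle with $N$ blocks of total length $B$ and with $I$ idle slots. Deleting the idle slots gives a consistent cycle and lengthens no gap. Hence
$$J^c\le(1+I/B)\,J^*.\tag{A.2}$$

For part 2, Lemma A.1 gives $I\le(d_1-1)N$ and $2I\le B-N$. Therefore
$$(2d_1-1)I=(d_1-1)\,2I+I\le(d_1-1)B,$$
and (A.2) gives the bound.

For part 1, use the cycle of Theorem 3.3, and call its first and second sensors $i$ and $j$. Then $B=(q+1)d_i+d_j$ and $I=r\le d_i-1$. Lemma A.1 also gives $r\le q(d_j-1)$, and (A.2) gives the bound.

The fraction in part 1 is below $1/3$. For $q=1$, its numerator is less than $\min\{d_i,d_j\}$. For $q\ge2$, its numerator is less than $d_i$ and its denominator exceeds $3d_i$. When $d_1=d_2$, the choice $q=1$ gives $(d_1-1)/(3d_1)$, which tends to $1/3$.

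*Steep processes.* Take a scalar process with $A=\sqrt\lambda$, $C=1$ and $Q=R=\beta$, where $\lambda>1$. Then $f(t+1)\ge\lambda f(t)$, and $f$ is proportional to $\beta$. We may therefore prescribe $f(a)$ at any one age $a$, and then
$$f(t)\le\lambda^{t-a}f(a)\ \ (t\le a),\qquad f(t)\ge\lambda^{t-a}f(a)\ \ (t\ge a).$$

*Lower bounds in parts 1 and 2.* For part 1, fix $i,j,q$ and put $r=\min\{d_i-1,q(d_j-1)\}$. For part 2, put $(i,j,q)=(1,2,1)$ and $r=d_1-1$. There is nothing to prove if $r=0$, so assume $r\ge1$. Then $d_i,d_j\ge2$.

Let $D=d_i+d_j$, $B=(q+1)d_i+d_j$ and $T=B+r$. For $\lambda\ge(T+1)^2$, choose steep processes with
$$f_i(d_i+D-1)=1,\qquad f_j(d_j+T-1)=\lambda^{-1/2}.$$

Consider the schedule of period $T$ that sends $q+1$ blocks of $i$, with $r$ idle slots spread evenly between them, and then one block of $j$. One gap of $i$ has length $D$, and the others have length at most $D-1$. So sensors $i$ and $j$ together cost at most $1/T+\lambda^{-1}+\lambda^{-1/2}$ per slot.

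If there are other sensors, serve each of them once after many repetitions of this period. Give them scalar processes with very small noise. In either case we obtain
$$J^*\le1/T+3\lambda^{-1/2}.\tag{A.3}$$

We claim that every consistent cycle has mean cost at least $1/B$. Such a cycle is a concatenation of blocks. Call a block of $j$ *tight* if both neighbouring blocks belong to $i$.

A tight block lies in a gap of $i$ of length $D$, which costs at least $1$. Any other gap of $i$ that contains $p\ge1$ blocks of $j$ has length at least $D+p$, and so costs at least $p\lambda$. We may therefore charge $1$ to each tight block of $j$ and $\lambda$ to each other block of $j$, all out of the cost of sensor $i$. Pass half of each charge to each of the two gaps of $j$ that meet at the block.

Now take a gap of $j$ of length $g$. There are three cases.

- If $g\le B$, it receives at least $1\ge g/B$.
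- If $g>T$, its own cost is at least $(g-T)\lambda^{1/2}\ge g$.
- Suppose $B<g\le T$. In part 1 this is impossible, because $g\equiv B\pmod{d_i}$ and $r<d_i$. In part 2, a gap between two tight blocks has length $D$, or $B$, or at least $B+d_1>T$. So one of the two end blocks is not tight, and the gap receives at least $\lambda/2\ge g/B$.

Summing over the gaps of $j$ proves the claim. With (A.3) and $\lambda\to\infty$, we get $\kappa_1(d)\ge T/B=1+r/B$.

*Part 3.* Let $a=(5,12,13,1,\dots,1)$, and choose steep processes with $f_i(a_i)=1$. Call a state *safe* if $\tau\le a$. Schedule sensors $4,\dots,n$ in every slot, and schedule the others with period 8 as follows.

| slot | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| sensor 1 | • | • | | | • | • | | |
| sensor 2 | • | • | • | ∘ | | | • | • |
| sensor 3 | | | • | • | • | • | • | • |

The packet marked ∘ is abandoned. Every slot uses exactly $m$ channels. The gaps of sensors $1,2,3$ have lengths $4,8,8$, so all states are safe. Hence $J^*\le n$.

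Suppose that some consistent cycle has only safe states. Then sensors $4,\dots,n$ are always scheduled, and exactly one of sensors $1,2,3$ rests in each slot. By safety, their maximal rests last at most $2,3,2$ slots, respectively. By consistency, the length of a maximal active stretch of sensor $i$ is a multiple of $d_i$.

An active stretch of sensor 3 is covered by rests of sensors 1 and 2. It cannot contain two rests of sensor 2, because sensor 1 would have to rest during the five or more slots between them. Its length is thus at most $2+3+2=7$, and hence exactly $6$. Since $2+3<6$, it consists of a rest of 1, a rest of 2 and another rest of 1.

The middle rest is a maximal active stretch of sensor 1, so its length is even and equals $2$. The two outer rests then have length $2$ as well. Each rest of sensor 3 now lies between two rests of sensor 1, so it also has length $2$. Therefore sensor 2 is active for exactly $6$ slots between its rests. This is not a multiple of $5$, a contradiction.

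Let $K$ be the number of safe states, which does not depend on $\lambda$. In a consistent cycle, any $K+1$ successive states include an unsafe one, since otherwise a safe cycle would occur. An unsafe state costs at least $\lambda$. So $J^c/J^*\ge\lambda/(n(K+1))$, which is unbounded. ∎

### A.3 Proof of Theorem 3.6

The argument adapts the usual one for one-slot transmissions, as in Hsu et al. (2020). By (3), every walk satisfies
$$V(s_0)\le\sum_{k<t}\big(c(s_k)-J^0\big)+V(s_t),\tag{A.4}$$
with equality exactly when all its actions attain the minimum in (3).

*Consistency.* Suppose that, from $s_0$, the policy $\pi$ schedules sensor $i$ in slots $0,\dots,t-1$ without a delivery and omits it in slot $t$. Remove $i$ from the first $t$ actions. The ages do not change, and the two walks agree at time $t+1$. So the new walk also gives equality in (A.4). Then $\pi(s_0)\setminus\{i\}$ attains the minimum in (3), contrary to the minimality of $\pi(s_0)$.

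*Thresholds.* Let $s_z$ be the state $s=(\tau,\nu)$ with $\tau_i$ increased by $z\ge1$. The function
$$\Delta_z(t)=\sum_{k<t}\big[f_i(\tau_i+z+k)-f_i(\tau_i+k)\big]$$
is strictly increasing in $t$. Under common actions, the walks from $s$ and $s_z$ merge at the first delivery of sensor $i$. If that delivery occurs at time $t$, their costs differ by $\Delta_z(t)$.

Under $\pi$ from $s_z$, the first delivery of sensor $i$ occurs at a finite time $t_z$, because the average cost is finite. Applying the same actions from $s$ and using (A.4) gives
$$V(s_z)\ge V(s)+\Delta_z(t_z).$$

Next, fix a walk from $s$ that schedules $i$ in the first $\nu_i$ slots. Let $e\ge0$ be its slack in (A.4) at $t=\nu_i$. Applying its actions from $s_z$ gives
$$V(s_z)\le V(s)+e+\Delta_z(\nu_i).$$

If $i\notin\pi(s_z)$, then $t_z\ge1+d_i>\nu_i$. The two inequalities then imply
$$0<f_i(\tau_i+z+\nu_i)-f_i(\tau_i+\nu_i)\le e.\tag{A.5}$$
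When $i\in\pi(s)$, consistency lets us choose the walk with $e=0$. So $i\in\pi(s_z)$ for all $z\ge1$. For any $s$, (A.5) fails for large $z$, so the threshold is finite. The statement for $m=1$ follows from Theorem 3.2. ∎

### A.4 Proof of Theorem 3.7

We use the vanishing discount method (Sennott, 1989). The central step applies the lattice method of Topkis (1978) to adaptive paths of the kind studied by Mandelbaum and Vanderbei (1981).

View the model as an MDP in slot time. Its states are the decision states $\tau$ and the states during an attempt, which also record the active sensor and the elapsed time. Each state has finitely many actions and successors, and the costs are nonnegative.

For $0<\alpha<1$, let $J_\alpha$ be the $\alpha$-discounted cost and $V_\alpha$ its optimal value. We use two standard facts. First, $V_\alpha$ satisfies the Bellman equation, and a stationary policy attaining the minimum there is optimal. Second, every policy $\theta$ satisfies the Abelian inequality
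$$\limsup_{\alpha\uparrow1}(1-\alpha)V_\alpha(\tau)\le J(\tau,\theta).\tag{A.6}$$

A deterministic policy with a fixed initial state is a function of the observed pairs $(L,\xi)$. The same decisions can therefore be run from other initial ages. In particular, $V_\alpha(\tau)$ is nondecreasing in $\tau$.

*Step 1: uniform bounds.* Put $v_\alpha=V_\alpha(1,1)$. By (A.6) and the hypothesis, $(1-\alpha)v_\alpha\le M$ for some constant $M$ and all $\alpha$ close to $1$.

Run an optimal policy from $(1,1)$. Let $\sigma\le\infty$ be the first time by which both sensors have delivered, and put $W=\mathbb E\sum_{k<\sigma}\alpha^kc(s_k)$. Monotonicity gives $v_\alpha\ge W+v_\alpha\mathbb E\,\alpha^\sigma$. Hence
$$W\le M\,\mathbb E\sum_{k<\sigma}\alpha^k .$$

At a time $k<\sigma$, one sensor has age $k+1$. So $c(s_k)\ge2M$ for $k_0\le k<\sigma$, where $k_0$ does not depend on $\alpha$. Thus $W\le Mk_0+W/2$. Since $W\le v_\alpha<\infty$, we get $W\le2Mk_0$.

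Now run the same decisions from $\tau$. The costs agree from time $\sigma$ on, and Lemma 2.1 bounds their ratio before $\sigma$. This gives
$$0\le V_\alpha(\tau)-v_\alpha\le2Mk_0\Lambda^{\tau_1+\tau_2}.$$
Every other state reaches a decision state within $\bar L$ slots. Hence $u_\alpha=V_\alpha-v_\alpha$ is at least $-M\bar L$ everywhere, and at each state it is bounded above uniformly in $\alpha$.

*Step 2: monotonicity of the decisions.* Let $\pi_\alpha(\tau)=1$ if starting sensor 1 is optimal at $\tau$, and $\pi_\alpha(\tau)=2$ otherwise. We prove that
$$\pi_\alpha(\tau)=1,\quad\tau_1'\ge\tau_1,\quad\tau_2'\le\tau_2\qquad\Longrightarrow\qquad\pi_\alpha(\tau')=1.\tag{A.7}$$
Let $\theta$ be an optimal deterministic policy from $\tau$ that starts with sensor 1. Let $\theta'$ be an optimal deterministic policy from $\tau'$. Draw in advance the pair $(L_{i,k},\xi_{i,k})$ for the $k$-th attempt of each sensor $i$, and use these pairs for every policy.

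For $x,y\in\mathbb N$, simulate $\theta$ on the first $x$ pairs of sensor 1 and the first $y$ pairs of sensor 2. Stop when it asks for a pair outside this collection, and let $\theta[x,y]$ be the sensor it asks for. This depends only on those $x+y$ pairs.

We may therefore define two admissible policies. After $x$ attempts of sensor 1 and $y$ attempts of sensor 2:

- $\theta^+$ starts sensor 1 exactly when at least one of $\theta[x,y]$ and $\theta'[x,y]$ equals 1;
- $\theta^-$ starts sensor 1 exactly when both equal 1.

Let $Y_k$ be the number of attempts of sensor 2 that precede the $k$-th attempt of sensor 1 under $\theta$. Set $Y_k=\infty$ if that attempt never occurs. Define $Y_k'$ and $Y_k^\pm$ in the same way for $\theta'$ and $\theta^\pm$.

We have $\theta[x,y]=1$ if and only if $Y_{x+1}\le y$, and likewise for $\theta'$. Both sequences $Y_k$ and $Y_k'$ are nondecreasing. Induction on $k$ therefore gives
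$$Y_k^+=\min\{Y_k,Y_k'\},\qquad Y_k^-=\max\{Y_k,Y_k'\}.$$

Under $\theta$, the $k$-th attempt of sensor 1 starts at time $\sum_{l<k}L_{1,l}+\sum_{l\le Y_k}L_{2,l}$, which increases with $Y_k$. So each attempt of sensor 1 starts at the earlier of its two original times under $\theta^+$, and at the later one under $\theta^-$. By symmetry, the reverse holds for sensor 2.

Run $\theta^+$ from $\tau'$ and $\theta^-$ from $\tau$. Regard each initial estimate as a successful attempt number $0$, already completed, which started at minus the initial age. The rule just found then holds for attempt $0$ too.

Fix a sensor and a time $t$. Name the two original runs so that their last successful attempts completed by time $t$ have indices $K\ge K'$. Let $b_k$ and $b_k'$ be the start times in these two runs.

In the new run with the earlier start times, the last completed success is attempt $K$. In the new run with the later start times, it is attempt $K'$. The two new ages are therefore
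$$t-\min\{b_K,b_K'\}\qquad\text{and}\qquad t-\max\{b_{K'},b'_{K'}\}.$$

If $K=K'$, these are the two original ages in some order. If $K>K'$, attempt $K$ is complete in the first run but not in the second, so $b_K<b_K'$. The new ages are then $t-b_K$ and a number at most $t-b'_{K'}$.

In both cases, the sum of the two costs of this sensor at time $t$ does not increase. Summing over sensors and times, with discounting, and taking expectations gives
$$J_\alpha(\tau',\theta^+)+J_\alpha(\tau,\theta^-)\le V_\alpha(\tau')+V_\alpha(\tau)<\infty .$$
Hence $\theta^+$ is optimal from $\tau'$. It starts with sensor 1 because $\theta$ does. This proves (A.7).

*Step 3: the limit.* By Step 1 and a diagonal argument, there is a sequence $\alpha\uparrow1$ along which $(1-\alpha)v_\alpha\to\bar J$, $u_\alpha\to u$ and $\pi_\alpha\to\pi$ pointwise. The Bellman equation reads
$$(1-\alpha)v_\alpha+u_\alpha(s)=c(s)+\alpha\,\mathbb E_s^{\pi_\alpha}[u_\alpha],$$
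where the expectation is over the next state. It is a finite sum, so in the limit $\bar J+u(s)=c(s)+\mathbb E_s^\pi[u]$.

Since $u$ is bounded below, summing this equation over time gives $J(\tau,\pi)\le\bar J$. By (A.6) and $V_\alpha(\tau)\ge v_\alpha$, every policy has cost at least $\bar J$. So $\pi$ is optimal.

Property (A.7) passes to the limit. Hence $\phi(\tau_2)=\inf\{\tau_1:\pi(\tau_1,\tau_2)=1\}$ is nondecreasing, and $\pi$ is the stated rule. ∎
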